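# Iterated Synthetic Regressing Control

Claude

*Autonomous unpublished manuscript*

## Abstract

Synthetic regressing control (SRC) regresses the treated unit on one control at a time and combines the fits. Its optimality has been studied only relative to other combinations of the same fits, under a working model. This article shows that univariate regressions, when repeated on residuals, compete with a far stronger oracle. We replace each factor of a factor model by a *positive component*, a field constrained only by having relative entropy at most $d$ per period from some unknown totally positive law. A component may be nonlinear, non-stationary and of full rank. For every bounded panel with $J$ controls and $T$ periods, on average over the treated unit and date, iterated SRC asymptotically predicts as well as an oracle that observes any fixed number of components, provided $\log J=o(T)$ and $d=o(J/\log^3J)$. The first condition is necessary, and the second is necessary up to the logarithms. The proof rests on a new inequality showing that pairwise correlations detect every such component.

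## 1 Introduction

The synthetic control (SC) method predicts the untreated outcome of a treated unit by a weighted average of $J$ control units (Abadie and Gardeazabal, 2003; Abadie et al., 2010). For panels in which no such average fits, Zhu (2023) proposed synthetic regressing control (SRC). It runs one *unit regression* of the treated unit on each control, and synthesizes the fits with weights in $[0,1]$.

Zhu compares SRC with the best weights in the same family, assuming that a combination of unit regressions describes the treated unit. He leaves open which data generating processes have this property, and how to treat non-stationary, discrete or nonlinear panels. Behind these questions is a basic one: how much of a panel can be recovered by looking at two units at a time?

We answer with *Iterated Synthetic Regressing Control* (ISRC), which repeats the regression and synthesis steps on residuals. It needs no tuning and runs in polynomial time. With $N=J+1$, its average squared error on any panel with entries in $[-1,1]$ exceeds that of the best sum of $r$ positive components of dimension $d$ by at most

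$$
\varepsilon(r,d)=Cr\left\{\Big(\frac{\log (NT)}{T}\Big)^{1/4}+\Big(\frac{d\log^3N}{N}\Big)^{1/21}\right\}. \tag{1}
$$

Throughout, $C$ denotes an absolute constant that may change between occurrences.

A linear factor has dimension $\log 2$. A general component can carry nearly as many latent shocks as there are units, and so nearly exponentially many more shocks than there are periods. We do not assume that balancing weights exist. We also make no assumption of smoothness, sparsity, factor strength or stationarity.

Section 2 reviews earlier work. Section 3 describes SRC and its limitations. Section 4 gives the model, the inequality behind the method, the estimator and the main theorem. Section 5 contains extensions, Section 6 lower bounds, and Section 7 open problems. The main proofs are in Appendix A.

## 2 Related Work

The closest guarantee is that of Chen (2023). He shows that on any bounded panel, SC has average regret $O(N\log(NT)/T)$ over treatment dates against the best convex weights. Viviano and Bradic (2023) aggregate a given list of predictors by exponential weights. We adopt Chen's framework and also average over the treated unit, as in Bottmer et al. (2024). The difference is the benchmark. Our oracle observes the latent signal itself, so its loss can be small when every convex combination of controls fits badly.

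A second line of work recovers the latent signal under a factor model. Ferman (2021) allows many controls with a fixed number of linear factors, and Athey et al. (2021) require a rank that is small relative to both dimensions of the panel. Feng (2020) and Athey and Imbens (2025) allow smooth nonlinear models of fixed latent dimension. Bonhomme and Manresa (2015) study one unknown grouping. In our model the latent dimension may greatly exceed $T$, and the treated unit need not have a close match.

Our work also relates to estimation under total positivity. Soloff et al. (2020) and Kelner et al. (2020) treat Gaussian laws, and Bresler et al. (2018) treat sparse ferromagnets with hidden variables. Those papers sample independently from the totally positive law. Here that law is only a reference measure. It is never estimated, and the data need not be totally positive or even random.

Combining univariate fits is also the idea of Chatterjee et al. (2025). Refitting residuals is boosting (Bühlmann, 2006; Beygelzimer et al., 2015), and our synthesis step is the exponentially weighted rule of Hazan et al. (2007). Guarantees for boosting presuppose that the base learners can represent the target. Establishing that they can is our main task.

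For that task we borrow two tools. One is the stochastic control representation of entropy (Föllmer, 1985; Boué and Dupuis, 1998; Lehec, 2013); lattice operations on controlled paths appear in Dianetti et al. (2021). The other comes from circuit complexity: Razborov's (1992) bound on submodular complexity measures, together with Berkowitz's (1982) monotone substitute for negation. To our knowledge, their combination and the resulting inequality are new.

## 3 Synthetic Regressing Control Method

### 3.1 Overview

There are $N\ge2$ units and $T$ periods. Let $Y_{it}=Y_{it}(0)\in[-1,1]$ be the untreated outcomes, and let $Y_i$ be the series of unit $i$. For series $x,y$ and an $N\times T$ matrix $M$, write

$$
\langle x,y\rangle=\frac1T\sum_t x_ty_t,\qquad \|x\|^2=\langle x,x\rangle,\qquad \|M\|_{NT}^2=\frac1N\sum_i\|M_i\|^2 .
$$

Unit $\iota$ is first treated at date $t^*=T_0+1$. If $(\iota,t^*)=(i,t)$, an estimator $\hat Y_{it}$ may use all outcomes before $t$, the outcomes of the other units at $t$, and independent randomization. Its risk is

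$$
\mathcal R=\frac1{NT}\sum_{i,t}\mathbb E(\hat Y_{it}-Y_{it})^2 .
$$

This is the mean squared error when $(\iota,t^*)$ is uniform. It is also the average error in a placebo study over all units and dates.

The SRC estimator is $\bar y_\iota+\sum_{j\ne\iota}w_j\hat\theta_j(Y_{jt}-\bar y_j)$. Here bars denote pre-treatment means, $\hat\theta_j$ is the slope of the $j$th unit regression, and $w\in[0,1]^J$ minimizes a Mallows criterion.

### 3.2 Limitations of the SRC Method

A law on $\mathbb R^N$ is *totally positive* (MTP$_2$) if it has a density $p$, with respect to a product measure, satisfying

$$
p(x\vee y)\,p(x\wedge y)\ge p(x)\,p(y),
$$

where $\vee$ and $\wedge$ are the coordinatewise maximum and minimum. Such a law has nonnegative covariances and totally positive marginals (Fortuin et al., 1971; Karlin and Rinott, 1980). A nondegenerate Gaussian law is totally positive exactly when its inverse covariance has no positive off-diagonal entry (Karlin and Rinott, 1983).

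This condition is implicit in the constraint $w\in[0,1]^J$.

**Proposition 1.** *For a nondegenerate Gaussian vector $X$, the following are equivalent.*

*(a) For every unit $i$ and every pool $A\not\ni i$, the regression of $X_i$ on $X_A$ has coefficients $w_j\theta_j$, where $w_j\in[0,1]$ and $\theta_j=\operatorname{Cov}(X_i,X_j)/\operatorname{Var}(X_j)$.*

*(b) $X$ is totally positive after the signs of some coordinates are changed.*

Outside the Gaussian case, one round of unit regressions does not suffice.

**Proposition 2.** *For $p\ge2$ and $N=p^2$, there is a totally positive law on $\{-1,0,1\}^N$ with the following properties. Every atom has mass at least $2^{-p-1}$, and every covariance is at least $1/4$. Predicting any unit by a constant plus a nonnegative combination of the others has mean squared error at least $1/20$.*

Suppose periods are drawn independently from this law and $\log J=o(T_0)$. By Hoeffding's inequality, all estimated slopes are positive with probability tending to one. Both SC and SRC then have error at least $1/20-o(1)$, however their weights are chosen. The risk of ISRC on these panels tends to zero as $p\to\infty$, by Theorem 2 below.

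## 4 Iterated Synthetic Regressing Control

### 4.1 A Model Framework

**Definition.** A matrix $Z\in[-1,1]^{N\times T}$ is a *positive component of dimension $d$* if there are laws $\pi,\nu_1,\dots,\nu_T$ on $[-1,1]^N$ such that $\pi$ is totally positive, column $t$ of $Z$ is the mean of $\nu_t$, and

$$
\frac1T\sum_{t}\mathrm{KL}(\nu_t\,\|\,\pi)\le d .
$$

Let $\mathcal M(r,d)$ be the set of matrices

$$
\mu_{it}=\sum_{k=1}^r f_{ik}Z^{(k)}_{it},\qquad |f_{ik}|\le1, \tag{2}
$$

in which each $Z^{(k)}$ is a positive component of dimension $d$.

Each component has its own reference law. The laws $\nu_t$ need not be totally positive, and they can change arbitrarily with $t$. The loadings can have either sign.

**Example 1: Linear Factor Model.** Let $Z_{it}=\lambda_t$ for any sequence in $[-1,1]$. Take $\pi$ uniform on the two constant sign vectors, and let $\nu_t$ be the law on them with mean $\lambda_t\mathbf 1$. Then $d=\log2$, so (2) contains the bounded $r$-factor model.

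**Example 2: Unknown Groups.** Partition the units into $p$ groups, and let $Z_{it}=\lambda_{g(i),t}\in[-1,1]$. Take $\pi$ uniform on the sign vectors that are constant within groups, and let $\nu_t$ give the groups independent signs with the required means. Then $d=p\log2$. Thus (2) allows $r$ unknown crossed classifications, such as industry and region. When $p\gg T$, these matrices generally have no accurate approximation of rank $o(T)$.

**Example 3: Nonlinear Factor Model.** Let $X\in[-1,1]^N$ be totally positive, and let $\lambda$ be any latent state defined jointly with it. Put $Z_{it}=\mathbb E[X_i\mid\lambda=\lambda_t]$, taking $\pi$ and $\nu_t$ to be the marginal and conditional laws of $X$. If $\lambda$ is uniform on $M$ values, every sequence of states gives dimension $\log M$. If each $\lambda_t$ is distributed as $\lambda$, the expected dimension is at most the mutual information $\mathrm{MI}(\lambda;X)$.

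The last example covers attractive Markov fields on arbitrary graphs, with hidden variables and supermodular interactions of any order. It includes binary and bounded count outcomes. Nothing is assumed about the form of the map $\lambda\mapsto\mathbb E[X\mid\lambda]$.

### 4.2 Rationale for Iterating the Unit Regression Step

Suppose every unit has been fitted in some way, leaving residual series $R_1,\dots,R_N$. If unit regressions among the residuals find nothing, can a signal remain? For general signals it can, since pairwise uncorrelated series may be functions of a few latent bits. The next theorem rules this out for positive components.

**Theorem 1.** *Let $Z$ be a positive component of dimension $d\ge1$, let $R\in[-1,1]^{N\times T}$ be arbitrary, and let $K\ge1$. Suppose that $\rho_i\ge0$ and that, for each $i$, at most $K$ indices $j$ satisfy $|\langle R_i,R_j\rangle|>\rho_i$. Then*

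$$
\frac1N\sum_i\langle R_i,Z_i\rangle\le\frac3N\sum_i\sqrt{\rho_i}+C\Big(\frac{Kd\log^3N}{N}\Big)^{1/17}.
$$

The reference law does not appear in the bound. As long as the residuals are correlated with any positive component of moderate dimension, many units can be improved by regressing their residual on the residual of a single other unit.

### 4.3 The ISRC Estimator

We first define one synthesis step. Take a target series $y\in[-2,2]^T$ and at most $N$ regressors $x_j\in[-1,1]^T$. At date $t$, give the pairs $(j,\theta)$ with $|\theta|\le1$ a probability density proportional to

$$
\exp\Big\{-\frac1{18}\sum_{t'<t}(y_{t'}-\theta x_{jt'})^2\Big\}.
$$

Let $w_{jt}$ be the probability of $j$, and let $\hat\theta_{jt}$ be the mean of $\theta$ given $j$. The latter is a shrunken least squares slope. Define

$$
\operatorname{Syn}(y;\{x_j\})_t=\sum_jw_{jt}\hat\theta_{jt}x_{jt}.
$$

This has the SRC form, and it uses $y$ only before date $t$.

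> **Algorithm 1: The ISRC estimator**
>
> For each $L\in\{1,2,4,\dots\}$ with $L\le N/2$, perform Steps 1 and 2.
>
> **Step 1.** Draw disjoint sets $D_1,\dots,D_L$ of $\lfloor N/(2L)\rfloor$ controls each, uniformly at random. Set $\hat Y^0_i=0$ for all units.
>
> **Step 2.** For $\ell=1,\dots,L$, write $R_i=Y_i-\hat Y_i^{\ell-1}$. For every unit $i\notin D_1\cup\dots\cup D_\ell$, set
> $$\hat Y_i^{\ell}=\hat Y_i^{\ell-1}+\operatorname{Syn}\big(R_i;\ \{R_j/2:j\in D_\ell\}\cup\{\hat Y_i^{\ell-1}\}\big),$$
> and clip the result to $[-1,1]$. Keep the final series $\hat Y_\iota^L$.
>
> **Step 3.** Output $\operatorname{Syn}(Y_\iota;\{\hat Y^L_\iota\}_L)_{t^*}$.

Each control thus receives its own synthetic control before it is used, and contributes only its residual. The treated unit is never a regressor for another unit, so its missing outcome is not needed. The algorithm uses $O(N^2T\log N)$ arithmetic operations and one-dimensional Gaussian integrals. It does not require $r$, $d$ or $\pi$.

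### 4.4 Asymptotic Optimality

**Theorem 2.** *For every $Y\in[-1,1]^{N\times T}$ and all $r,d\ge1$, the risk of ISRC satisfies*

$$
\mathcal R\le\inf_{\mu\in\mathcal M(r,d)}\|Y-\mu\|_{NT}^2+\varepsilon(r,d),
$$

*with $\varepsilon(r,d)$ as in (1). For fixed $r$, the remainder vanishes if $\log J=o(T)$ and $d=o(J/\log^3J)$.*

The oracle chooses its reference laws, components and loadings after seeing the whole panel, including the outcomes being predicted. If its loss stays away from zero and the remainder vanishes, the ratio of $\mathcal R$ to that loss has upper limit at most one.

Zhu's estimand is the effect with the noise removed, $\tau=Y_{\iota t^*}(1)-\mu_{\iota t^*}$. We estimate it by $\hat\tau=Y_{\iota t^*}(1)-\hat Y_{\iota t^*}$.

**Corollary 1.** *Let $Y_{it}=\mu_{it}+\epsilon_{it}\in[-1,1]$ with $\mu\in\mathcal M(r,d)$ fixed. Suppose that $\epsilon_{it}$ has mean zero given all earlier outcomes and the other units' outcomes at date $t$. If $\mathbb P(\iota=i,t^*=t\mid Y)\le\Lambda/(NT)$ for all $i,t$, then*

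$$
\mathbb E(\hat\tau-\tau)^2\le\Lambda\,\varepsilon(r,d).
$$

Assignment may therefore depend on the outcomes, and the errors may be heteroskedastic.

## 5 Extensions

### 5.1 Longer Horizons and Fixed Treatment Dates

To predict $h\le T$ periods ahead, run Algorithm 1 separately on each residue class of dates modulo $h$. The prediction for $(i,t)$ then uses unit $i$ only up to date $t-h$. Apply Theorem 2 to each class and use concavity in $d$. For one component, this gives the same bound with $\log(NT)/T$ multiplied by $h$. For $r$ components, it is enough also to replace $d$ by $rd$.

When periods are independent and identically distributed, the treatment date can be fixed. Run Algorithm 1 on the $T_0$ pre-treatment periods, freeze all coefficients at a uniformly chosen one of those dates, and apply the frozen rule to the controls in any later period.

**Corollary 2.** *Let the columns of $Y$ be independent copies of a totally positive $X\in[-1,1]^N$, and let $\iota$ be uniform. Let $\lambda$ be any latent state with $\mathrm{MI}(\lambda;X)\le d$, where $d\ge1$. In every post-treatment period, the frozen rule has mean squared error at most*

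$$
\frac1N\sum_i\mathbb E\operatorname{Var}(X_i\mid\lambda)+\varepsilon(1,d),
$$

*with $T=T_0$ in (1).*

### 5.2 Comparison with All Nonlinear Predictors

The state in Corollary 2 can be a set of other units. Consider a totally positive population of $2^H$ units, $H\ge2$, each taking at most $q$ values in $[-1,1]$, with independent and identically distributed periods. Let $v(k)$ be the Bayes risk for predicting a random unit from $k$ other random units, when the joint law is known. Let $\mathcal R_h$ be the risk of the frozen rule on a random sub-panel of $2^h$ units. Necessarily $\mathcal R_h\ge v(2^h-1)$.

**Corollary 3.** *For a constant $C_q$ depending only on $q$,*

$$
\frac1H\sum_{h=1}^H\{\mathcal R_h-v(2^h-1)\}\le C_q\left\{\Big(\frac{H+\log T_0}{T_0}\Big)^{1/4}+\frac{\log H}{H}\right\}.
$$

Suppose $H\to\infty$ and $H=o(T_0)$. For all but a vanishing fraction of these pool sizes, iterated univariate regressions then match the best nonlinear function of the same controls.

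## 6 Lower Bounds

A law is *associated* if any two increasing functions have nonnegative covariance. This is weaker than total positivity.

**Proposition 3.** *Let $2\le p\le N$ and $T\ge2$. In each case below, there is a random panel on which every estimator has at least the stated expected risk.*

*(a) $Y\in\mathcal M(1,p\log2)$, with risk $\frac12\min\{1,\lfloor\log_2p\rfloor/T\}$.*

*(b) $Y\in\mathcal M(1,p\log2)$, with risk $p/N$.*

*(c) The columns are independent draws from an unknown associated law of entropy at most $1+\log T$, with risk $e^{-2}$.*

The oracle has zero loss in (a) and (b). Part (a), with $p=\lceil\sqrt N\rceil$, shows that $\log J=o(T)$ is necessary. Part (b) shows that $d=o(J)$ is necessary. Part (c), with $N=T$ and each $\nu_t$ a point mass, shows that Theorem 2 becomes false if total positivity is weakened to association.

Neither average in $\mathcal R$ can be dropped. A single row or column of independent signs, with zeros elsewhere, is unpredictable and belongs to $\mathcal M(1,1)$.

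## 7 Discussion

We have shown that pairwise correlations detect every positive component of dimension $o(J/\log^3J)$. As a result, iterated unit regressions match an oracle that observes such components, on arbitrary bounded panels and under the weakest possible growth condition on $T$.

Several questions remain. First, we have not optimized the exponents in (1). The bound identifies when recovery is possible, but it is not informative at the sample sizes of classical case studies, and we report no numerical evidence. Second, we do not know the smallest logarithmic factor that can replace $\log^3N$. Third, the theory allows arbitrary bounded dynamics but not unbounded trends. Finally, it concerns estimation, and confidence intervals need further work.

## Appendix A: Proofs of Results

### A.1 Proof of Theorem 1

We represent each column of $Z$ by an approximate solution of one differential equation. Total positivity allows these solutions to be spliced together at small cost. Comparing splices shows that a unit can separate two sets of dates only if many other units separate the same sets. Nearly orthogonal residuals cannot all be aligned with such a shared split.

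Fix $\bar s>0$, and let $W$ be a standard Brownian motion in $\mathbb R^N$ on $[0,\bar s]$. Let $\mathcal V$ be the set of processes $V$ adapted to $W$ that start at zero and have coordinates that are $1$-Lipschitz in time. This set is closed under $\vee$ and $\wedge$. We repeatedly use the fact that two Lipschitz functions have equal derivatives almost everywhere on the set where they agree.

For a law $\nu$ on $[-1,1]^N$, and with $|\cdot|$ the Euclidean norm, put

$$
F^\nu(s,y)=\log\int e^{y^\top x-s|x|^2/2}\,\nu(dx),\qquad b^\nu=\nabla_yF^\nu .
$$

Then $b^\nu$ and $\nabla_yb^\nu$ are the mean and covariance of the tilted law. Write $b=b^\pi$. The tilt factorizes over coordinates, so it preserves total positivity. Hence

$$
0\le\partial b_i/\partial y_j\le1\quad\text{for all }i,j. \tag{A.1}
$$

Define the cost

$$
\mathcal A(V)=\frac12\,\mathbb E\int_0^{\bar s}|\dot V_s-b(s,W_s+V_s)|^2\,ds\ \ge0 .
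$$

**Lemma 1.** *(i) For $V,V'\in\mathcal V$, we have $\mathcal A(V\vee V')+\mathcal A(V\wedge V')\le\mathcal A(V)+\mathcal A(V')$.*

*(ii) For every $\nu$ there is $V^\nu\in\mathcal V$ with $\mathbb E\dot V^\nu_s=\int x\,\nu(dx)$ for all $s$, and $\mathcal A(V^\nu)\le\mathrm{KL}(\nu\|\pi)$.*

*Proof.* Direct differentiation gives $\partial_sF^\nu+\frac12\Delta_y F^\nu=-\frac12|b^\nu|^2$, and $F^\nu(0,0)=0$. Since $b^\nu$ is bounded, Itô's formula yields, for all $V\in\mathcal V$,

$$
\frac12\mathbb E\int_0^{\bar s}|\dot V_s-b^\nu(s,W_s+V_s)|^2ds
=\mathbb E\Big[\frac12\int_0^{\bar s}|\dot V_s|^2ds-F^\nu(\bar s,W_{\bar s}+V_{\bar s})\Big]. \tag{A.2}
$$

(i) Take $\nu=\pi$ in (A.2). Replacing $(V,V')$ by $(V\vee V',V\wedge V')$ permutes the two derivatives in each coordinate, at almost every time. The sum of the integral terms on the right is therefore unchanged. By (A.1), $F^\pi(\bar s,\cdot)$ is supermodular, so the sum of the $F^\pi$ terms does not decrease.

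(ii) Let $V^\nu$ solve $\dot V_s=b^\nu(s,W_s+V_s)$. The drift is Lipschitz and lies in $[-1,1]^N$, so the solution is unique and belongs to $\mathcal V$.

The process $e^{F^\nu(s,W_s)}$ is the stochastic exponential of $\int b^\nu\,dW$. By Girsanov's theorem, the law of $W+V^\nu$ has density $e^{F^\nu(\bar s,w_{\bar s})}$ with respect to Wiener measure. By the Cameron–Martin formula, this is also the law of $(sX+W_s)_s$, where $X\sim\nu$ is independent of $W$. Bayes' rule gives $b^\nu(s,sX+W_s)=\mathbb E[X\mid sX+W_s]$, which proves the claim about the mean.

The left side of (A.2) vanishes at $V^\nu$. Subtracting this identity from its version for $\pi$ gives

$$
\mathcal A(V^\nu)=\mathbb E\,(F^\nu-F^\pi)(\bar s,W_{\bar s}+V^\nu_{\bar s}).
$$

This is the relative entropy between the laws of $(sX+W_s)_s$ under $X\sim\nu$ and under $X\sim\pi$. By data processing, it is at most $\mathrm{KL}(\nu\|\pi)$. ∎

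The next lemma is Razborov's argument.

**Lemma 2.** *Let $h\ge0$ be submodular on the subsets of a finite set $\Omega$, and let $\mathcal C_1,\dots,\mathcal C_m\subseteq\Omega$ separate its points. For a uniformly random subset $\mathcal S$ of $\Omega$,*

$$
2\,\mathbb Eh(\mathcal S)\le h(\emptyset)+h(\Omega)+\sum_{a=1}^m\{h(\mathcal C_a)+h(\mathcal C_a^c)\}.
$$

*Proof.* Let $\mathcal S_a$ be a uniformly random union of cells of the partition generated by $\mathcal C_1,\dots,\mathcal C_a$. Thus $\mathcal S_0$ is uniform on $\{\emptyset,\Omega\}$, and $\mathcal S_m$ is a uniform subset. With independent copies $\mathcal P,\mathcal Q$ of $\mathcal S_{a-1}$, we can take

$$
\mathcal S_a=(\mathcal P\cap\mathcal C_a)\cup(\mathcal Q\cap\mathcal C_a^c)=(\mathcal P\cup\mathcal C_a^c)\cap(\mathcal Q\cup\mathcal C_a).
$$

Nonnegativity and submodularity give

$$
2h(\mathcal S_a)\le h(\mathcal P\cap\mathcal C_a)+h(\mathcal Q\cap\mathcal C_a^c)+h(\mathcal P\cup\mathcal C_a^c)+h(\mathcal Q\cup\mathcal C_a).
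$$

Take expectations, replace $\mathcal Q$ by $\mathcal P$ in each term, and apply submodularity twice. This gives $2\mathbb Eh(\mathcal S_a)\le2\mathbb Eh(\mathcal S_{a-1})+h(\mathcal C_a)+h(\mathcal C_a^c)$. Sum over $a$. ∎

**Step 1: Splicing has small cost.** Fix $m\ge2$. Draw dates $t_1,\dots,t_m$ independently and uniformly, independently of $W$. Put $V^a=V^{\nu_{t_a}}$, all driven by the same $W$. Costs are computed conditionally on the dates. Let $A=\sum_a\mathcal A(V^a)$, so that $\mathbb EA\le md$.

Let $V^{[1]}\ge\dots\ge V^{[m]}$ be the coordinatewise order statistics. Sorting can be done by a fixed sequence of operations, each replacing a pair by its maximum and minimum. Lemma 1(i) therefore gives

$$
\sum_k\mathcal A(V^{[k]})\le A. \tag{A.3}
$$

For $1\le k<m$, let $\Omega_k$ be the collection of $k$-element subsets of $[m]=\{1,\dots,m\}$. At each time, let $z_{ik}\in\Omega_k$ contain the indices of the $k$ largest among $V_i^1,\dots,V_i^m$, with ties broken by index. Put $g_{ik}=V_i^{[k]}-V_i^{[k+1]}\ge0$. For $\mathcal S\subseteq\Omega_k$, define

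$$
V^{k,\mathcal S}=V^{[k+1]}\vee\bigvee_{z\in\mathcal S}\bigwedge_{a\in z}V^a\ \in\mathcal V .
$$

Every $z\ne z_{ik}$ contains an index outside the top $k$. Consequently,

$$
V_i^{k,\mathcal S}=V_i^{[k+1]}+g_{ik}\mathbf 1\{z_{ik}\in\mathcal S\}. \tag{A.4}
$$

Unions and intersections of the sets $\mathcal S$ thus correspond to maxima and minima of processes. So $h_k(\mathcal S)=\mathcal A(V^{k,\mathcal S})$ is nonnegative and submodular.

Apply Lemma 2 with $\mathcal C_a=\{z\in\Omega_k:a\in z\}$. Its terms are bounded as follows.

- The sets $\emptyset$ and $\Omega_k$ give $V^{[k+1]}$ and $V^{[k]}$. By (A.3), their costs sum over $k$ to at most $2A$.
- The set $\mathcal C_a$ gives $V^{[k+1]}\vee(V^a\wedge V^{[k]})$, whose cost is at most the sum of the three costs. The sum over $k$ and $a$ is at most $(3m-1)A$.
- The set $\mathcal C_a^c$ gives the $k$th largest of the processes other than $V^a$. Applying (A.3) to those $m-1$ processes, the sum over $k$ and $a$ is at most $(m-1)A$.

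Writing $\mathbb E_{\mathcal S}$ for the average over subsets of $\Omega_k$, we obtain

$$
\sum_k\mathbb E_{\mathcal S}\,h_k(\mathcal S)\le2mA. \tag{A.5}
$$

From now on, evaluate all processes at an independent uniform time $s\in[0,\bar s]$. Define

$$
\delta_{ik}=2\,\mathbb E_{\mathcal S}\big|\dot V_i^{k,\mathcal S}-b_i(s,W+V^{k,\mathcal S})\big| .
$$

Cauchy–Schwarz and (A.5) give

$$
\mathbb E\,\frac1N\sum_{i,k}\delta_{ik}\le2\sqrt{\frac mN}\Big(\frac{2}{\bar s}\cdot2m^2d\Big)^{1/2}=4\sqrt{\frac{m^3d}{N\bar s}}. \tag{A.6}
$$

**Step 2: A gap grows only through units with the same split.** For $z\in\Omega_k$, let $G_k(z)=\sum_{j:z_{jk}=z}g_{jk}$.

Fix the dates, the Brownian path, the time, and $i,k$. Compare the splices indexed by $\mathcal S^+=\mathcal S\cup\{z_{ik}\}$ and $\mathcal S^-=\mathcal S\setminus\{z_{ik}\}$. By (A.4), their difference has $j$th coordinate $g_{jk}\mathbf 1\{z_{jk}=z_{ik}\}$. By (A.1), their values of $b_i$ differ by a number in $[0,G_k(z_{ik})]$.

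Their $i$th coordinates equal $V_i^{[k]}$ and $V_i^{[k+1]}$ at this time. Since there are finitely many splices, almost surely the derivatives of these coordinates differ by $\dot g_{ik}$. Now average over $\mathcal S$, noting that an equal mixture of $\mathcal S^+$ and $\mathcal S^-$ is uniform. Writing $\beta_{ik}$ for the average difference in $b_i$, we get

$$
0\le\beta_{ik}\le G_k(z_{ik}),\qquad|\dot g_{ik}-\beta_{ik}|\le\delta_{ik}. \tag{A.7}
$$

The gaps telescope, and all paths are $1$-Lipschitz. Hence

$$
\sum_k\beta_{ik}\le2+\sum_k\delta_{ik},\qquad \sum_k\sum_{z\in\Omega_k}G_k(z)\le2\bar sN. \tag{A.8}
$$

**Step 3: Few residuals align with any one split.** For $z\subseteq[m]$, put

$$
u_i(z)=\frac1m\sum_{a\in z}R_{it_a},\qquad
\eta=\max_{i,j}\Big|\frac1m\sum_aR_{it_a}R_{jt_a}-\langle R_i,R_j\rangle\Big|.
$$

Hoeffding's maximal inequality gives $\mathbb E\eta\le\{2\log(2N^2)/m\}^{1/2}$.

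Let $B$ be any set of units. All but at most $2K|B|$ ordered pairs in $B$ satisfy $|\langle R_i,R_j\rangle|\le\min(\rho_i,\rho_j)\le\sqrt{\rho_i\rho_j}$. Let $\sigma_i$ be the sign of $u_i(z)$. By Cauchy–Schwarz,

$$
\Big(\sum_{i\in B}|u_i(z)|\Big)^2\le\frac1m\sum_a\Big(\sum_{i\in B}\sigma_iR_{it_a}\Big)^2
\le\Big(\sum_{i\in B}\sqrt{\rho_i}\Big)^2+\eta|B|^2+2K|B|.
$$

Fix $\alpha>0$, and put $\gamma_i=\sqrt{\rho_i}+\sqrt\eta+\alpha$ and $B(z)=\{i:|u_i(z)|>\gamma_i\}$. Taking square roots with $B=B(z)$ gives $\alpha|B(z)|\le\sqrt{2K|B(z)|}$. Therefore

$$
|B(z)|\le2K/\alpha^2\quad\text{for every }z\subseteq[m]. \tag{A.9}
$$

**Step 4: Conclusion.** Almost surely, $\dot V_i^a=\dot V_i^{[m]}+\sum_k\dot g_{ik}\mathbf 1\{a\in z_{ik}\}$. By Lemma 1(ii),

$$
\langle R_i,Z_i\rangle=\mathbb E\,\frac1m\sum_aR_{it_a}\dot V_i^a
=\mathbb E\Big[\dot V_i^{[m]}u_i([m])+\sum_k\dot g_{ik}u_i(z_{ik})\Big].
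$$

We have $|u_i(z)|\le1$ and $|u_i(z)|\le\min(\gamma_i,1)+\mathbf 1\{i\in B(z)\}$. By (A.9), the first term in brackets sums over $i$ to at most $\sum_i\gamma_i+2K/\alpha^2$. By (A.7)–(A.9), the second sums to at most

$$
\begin{aligned}
\sum_{i,k}\{\beta_{ik}|u_i(z_{ik})|+\delta_{ik}\}
&\le2\sum_i\gamma_i+2\sum_{i,k}\delta_{ik}+\sum_k\sum_{z\in\Omega_k}|B(z)|G_k(z)\\
&\le2\sum_i\gamma_i+2\sum_{i,k}\delta_{ik}+\frac{4K\bar sN}{\alpha^2}.
\end{aligned}
$$

Using (A.6), we conclude that

$$
\frac1N\sum_i\langle R_i,Z_i\rangle\le\frac3N\sum_i\sqrt{\rho_i}+3\mathbb E\sqrt\eta+3\alpha+\frac{2K}{\alpha^2N}+\frac{4K\bar s}{\alpha^2}+8\sqrt{\frac{m^3d}{N\bar s}}.
$$

Choose

$$
\alpha=(Kd\log^3N/N)^{1/17},\qquad \bar s=\alpha^3/K,\qquad m=\lceil\alpha^{-4}\log(2N^2)\rceil .
$$

If $\alpha>1$, the theorem is trivial. Otherwise, each of the last five terms is at most $C\alpha$. ∎

### A.2 Proof of Theorem 2

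Put $\Delta=\{18\log(2NT)+6\}/T$ and $\xi=d\log^3N/N$. Since $\mathcal R\le4$, we may assume that $\Delta,\xi\le1$.

**One synthesis step.** We first show that

$$
\|y-\operatorname{Syn}(y;\{x_j\})\|^2\le\min_{j,\,|\theta|\le1}\|y-\theta x_j\|^2+\Delta. \tag{A.10}
$$

Let $Q_t$ be the mean of $\exp\{-\sum_{t'\le t}(y_{t'}-\theta x_{jt'})^2/18\}$ over uniform $(j,\theta)$. The function $e^{-u^2/18}$ is concave on $[-3,3]$. By Jensen's inequality,

$$
Q_t/Q_{t-1}\le\exp\{-(y_t-\operatorname{Syn}_t)^2/18\}.
$$

Now fix $(j,\theta)$. The pairs $(j,\theta')$ with $|\theta'-\theta|\le1/T$ have probability at least $1/(2NT)$, and their total loss exceeds that of $(j,\theta)$ by at most $6$. Thus

$$
Q_T\ge(2NT)^{-1}\exp\{-(T\|y-\theta x_j\|^2+6)/18\}.
$$

Since $Q_0=1$, taking logarithms proves (A.10).

**Progress in one round.** Fix $\mu\in\mathcal M(r,d)$ and $L$, and let $\iota$ be uniform. Define

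$$
e_\ell=\mathbb E\|Y_\iota-\hat Y_\iota^\ell\|^2-\|Y-\mu\|_{NT}^2,\qquad\text{so that }e_0\le1.
$$

Fix $\ell<L$. Let $U$ be the set of units outside $D_1\cup\dots\cup D_\ell$, so $|U|\ge N/2$. Given $D_1,\dots,D_\ell$, the residuals $R_i=Y_i-\hat Y_i^\ell$ for $i\in U$ are fixed, and $\iota$ is uniform on $U$.

Let $c\le2$ be the largest value of $|\langle R_\iota,x\rangle|$ over the regressors $x$ offered to $\iota$ in round $\ell+1$. Apply (A.10) to that regressor with $\theta=\langle R_\iota,x\rangle/2$. Clipping cannot increase the error, so

$$
e_{\ell+1}\le e_\ell-\tfrac34\mathbb Ec^2+\Delta. \tag{A.11}
$$

**Little progress implies small excess loss.** Put $K=4L$, and let $\kappa=C(K\xi)^{1/17}$ be the remainder in Theorem 1. For $i\in U$, let $\rho_i$ be the $(K+1)$th largest of the numbers $|\langle R_i,R_j\rangle|/4$, $j\in U$. Set $\rho_i=0$ if $|U|\le K$ or $i\notin U$.

For each component $k$, apply Theorem 1 to the matrix with rows $f_{ik}R_i/2$ for $i\in U$ and zero rows elsewhere. Summing over $k$ and using $N/|U|\le2$ gives

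$$
\mathbb E\langle R_\iota,\mu_\iota\rangle\le6r\,\mathbb E\sqrt{\rho_\iota}+4r\kappa .
$$

If $\rho_\iota>0$, at least $K$ units $j\in U\setminus\{\iota\}$ satisfy $|\langle R_\iota,R_j/2\rangle|\ge2\rho_\iota$. The set $D_{\ell+1}$ is a uniform subset of $U\setminus\{\iota\}$ of size at least $N/(4L)$. It misses all these units with probability at most $e^{-K/(4L)}<1/2$. Hence $\mathbb E\sqrt{\rho_\iota}\le\sqrt2\,\mathbb E\sqrt c$.

Expanding the square gives $e_\ell\le2\mathbb E\langle R_\iota,\mu_\iota-\hat Y_\iota^\ell\rangle$. Since $\hat Y^\ell_\iota$ is one of the regressors, $|\langle R_\iota,\hat Y_\iota^\ell\rangle|\le c\le\sqrt{2c}$. Combining these bounds with Jensen's inequality,

$$
e_\ell\le20r(\mathbb Ec^2)^{1/4}+8r\kappa. \tag{A.12}
$$

**Iteration.** If $\mathbb Ec^2\ge\frac43(\Delta+1/L)$, then (A.11) gives $e_{\ell+1}\le e_\ell-1/L$. Otherwise, (A.11) and (A.12) give

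$$
e_{\ell+1}\le\bar e:=20r\{\tfrac43(\Delta+1/L)\}^{1/4}+8r\kappa+\Delta .
$$

By induction, $e_\ell\le\max(1-\ell/L,\bar e)$. In particular,

$$
e_L\le Cr\{\Delta^{1/4}+L^{-1/4}+(L\xi)^{1/17}\}.
$$

Take $L$ to be the largest power of two not exceeding $\min(\xi^{-4/21},N/2)$. Since $\xi\ge(\log2)^3/N$, the last two terms in braces are at most $C\xi^{1/21}$. By (A.10) with $\theta=1$, Step 3 of Algorithm 1 adds at most $\Delta$. ∎

### A.3 Proofs of the Corollaries

*Corollary 1.* The assumption on the errors gives

$$
\mathbb E(\hat Y_{it}-Y_{it})^2=\mathbb E(\hat Y_{it}-\mu_{it})^2+\mathbb E\epsilon_{it}^2 .
$$

Apply Theorem 2 conditionally on $Y$ and take expectations. The average of $\mathbb E(\hat Y_{it}-\mu_{it})^2$ over $(i,t)$ is then at most $\varepsilon(r,d)$. These losses are nonnegative, so the assignment increases their mean by a factor of at most $\Lambda$. ∎

*Corollary 2.* Attach a state $\lambda_t$ to each column, so that the pairs are independent copies of $(X,\lambda)$. Apply Theorem 2 to the component in Example 3. Its dimension, raised to $1$ if necessary, has expectation at most $2d$. Take expectations and use concavity of (1) in $d$. Finally, coefficients frozen at date $t$ depend only on earlier columns. They therefore have the same risk on a post-treatment column as on column $t$. ∎

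*Corollary 3.* Put $g=\lceil24\log_2H\rceil$. For $h>g$, apply Corollary 2 within the sub-panel, taking $\lambda$ to be the outcomes of $k=2^{h-g}$ of its units. Then $\mathrm{MI}(\lambda;X)\le k\log q$. Averaging over the sub-panel and the choice of these units, the oracle risk is $(1-k/2^h)v(k)\le v(k-1)$. Since $2^{-g}H^3\le H^{-21}$,

$$
\mathcal R_h\le v(2^{h-g}-1)+C_q\big[\{(H+\log T_0)/T_0\}^{1/4}+H^{-1}\big].
$$

Because $0\le v\le1$, the differences $v(2^{h-g}-1)-v(2^h-1)$ telescope to at most $g$. Each term with $h\le g$ is at most $4$. Dividing by $H$ completes the proof. ∎

### A.4 Proofs of the Propositions

*Proposition 1.* Property (a) is unchanged by rescaling coordinates or changing their signs. Let $\Sigma$ be the correlation matrix.

If $X$ is totally positive, so is each marginal. All correlations and all multiple regression coefficients $\beta_j$ are therefore nonnegative. The normal equations give $\theta_j=\beta_j+\sum_{k\in A\setminus\{j\}}\beta_k\Sigma_{jk}\ge\beta_j$, which proves (a).

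Conversely, assume (a). For the pool $\{j,k\}$,

$$
\beta_j=\frac{\Sigma_{ij}-\Sigma_{ik}\Sigma_{jk}}{1-\Sigma_{jk}^2},\qquad\theta_j=\Sigma_{ij}.
$$

If $\Sigma_{ij}=0$, then (a) forces $\Sigma_{ik}\Sigma_{jk}=0$. So nonzero correlation is an equivalence relation. If $\Sigma_{ij}\Sigma_{ik}\Sigma_{jk}<0$, then $\beta_j/\theta_j>1$, which (a) excludes.

In each equivalence class, change signs so that every unit is positively correlated with one chosen member. All correlations are then nonnegative. By (a), so are all coefficients in the regressions on the full pool. The inverse covariance therefore has no positive off-diagonal entry. ∎

*Proposition 2.* Index the units by $(a,b)\in[p]^2$. With independent fair bits $B,\xi_a,\zeta_b$, put

$$
X_{ab}=B\zeta_b-(1-B)\xi_a .
$$

The support is the union of two lattices, one below zero and one above. Each nonzero atom has mass $2^{-p-1}$, and zero has twice that mass. Two incomparable atoms are nonzero and lie in the same lattice. Hence the law is totally positive.

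Next, write

$$
X_{ab}=(B-\tfrac12)+(1-B)(\tfrac12-\xi_a)+B(\zeta_b-\tfrac12).
$$

The $2p+1$ variables appearing here are centered and uncorrelated. The first has variance $1/4$, and the others have variance $1/8$. So all covariances are at least $1/4$.

Let a nonnegative combination of the other units have total weight $w$, with weight $w_1$ in row $a$ and $w_2$ in column $b$. Its mean squared error is at least

$$
E=(w-1)^2/4+(1-w_1)^2/8+(1-w_2)^2/8 .
$$

Since $w_1+w_2\le w$, Cauchy–Schwarz gives $1\le(w-1)+(1-w_1)+(1-w_2)\le\sqrt{20E}$. ∎

*Proposition 3.* (a) Assign units independently and uniformly to $p$ groups. Give each group an independent fair sign at each date. Reveal to the estimator all group signs and the labels of all other units.

At date $t$, the label of the treated unit is uniform on the $M$ groups that match its history, where $M-1$ is binomial with parameters $p-1$ and $2^{1-t}$. The current signs of these groups are independent. The Bayes risk is therefore $1-\mathbb E(1/M)\ge1-2^{t-1}/p$. This is at least $1/2$ for $t\le\log_2p$.

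(b) Give $p$ units independent fair signs at every date, and set the other units to zero. The column law is a product law with $2^p$ equal atoms, and none of the signs can be predicted.

(c) Let there be $T$ shocks, each active at each date independently with probability $1/T$. Expose each unit to an independent uniform subset of the shocks. Set $Y_{it}=1$ if a shock to which unit $i$ is exposed is active, and $Y_{it}=-1$ otherwise.

Given the exposures, a column is an increasing function of independent variables, so its law is associated. Its entropy is at most that of the shocks, which is at most $1+\log T$.

With probability $(1-1/T)^{T+t-2}\ge e^{-2}$, exactly one shock is active at date $t$ and it has never been active before. On this event, $Y_{it}$ is a fair sign, independent of the shocks and of everything available to the estimator. The conditional risk is then at least $1$. ∎
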